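# Processing Orders for Multi-size Automated Parcel Lockers: A Tight Factor-$e$ Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

When a delivery does not fit into a bank of multi-size parcel lockers, the order in which sizes are considered decides which parcels are turned away. The *always-accept* (AA) policy of Suárez, Deza, and Raviv considers the largest and most expensive parcels first. We determine what this order, and every other, can cost. With pickup probability $p$, the worst-case ratio of an order is a discounted competitive ratio for online bidding. For AA it can approach the mean holding time $1/p$. Rounding the penalties to a randomly shifted geometric grid and breaking ties in favor of *smaller* parcels gives ratio $e$. This holds for any number of sizes, any demand process, and any common pickup-time distribution, against policies that observe parcel ages and know all future demand. The bounds carry an explicit additive term for cycles in which the overflow exceeds the arrivals of some size. With large Poisson demand and memoryless pickups they become multiplicative, uniformly over all locker assortments. The constant $e$ is optimal already for i.i.d. batches, both as a guarantee for the best order and as the value of demand foresight.

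## 1 Introduction

A parcel locker bank has compartments of several sizes, and a parcel can be stored in any compartment that is large enough. Suárez, Deza, and Raviv (2026) model a bank in which parcels arrive in batches, rejection penalties increase with size, and stored parcels are moved to smaller lockers as these become vacant. They ask whether the operator should ever refuse a parcel that fits. Their always-accept (AA) policy never does so, and it works through each batch from the largest size to the smallest. This paper asks about that second ingredient: in what order should the sizes be considered, and how much can the order matter?

The question arises because of relocation. Suppose that a small and a medium parcel compete for the last large locker. Keeping the medium parcel is cheaper today. Tomorrow, however, small lockers may be vacant while medium parcels are in surplus. The small parcel would then have moved down and released the large locker, whereas the medium parcel causes a second rejection. The same can happen again at each larger size.

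Suárez et al. (2026) give sufficient conditions for the optimality of AA, instance-specific lower bounds, and numerical evidence of very small gaps. Their December revision amends the conditions and bounds and adds a computable bound on the gap. Neither version gives a constant-factor guarantee or varies the order, and we use only their model. Sailer, Klein, and Steinhardt (2024) treat multi-size lockers without relocation by approximate dynamic programming. Jonckheere and Leskelä (2008) use repacking to obtain stochastic bounds for two-layer loss systems, where customers arrive singly and no order has to be chosen.

One-way substitution is also studied in revenue management (Shumsky and Zhang, 2009; Yu, Chen, and Zhang, 2015). For nested locker sizes, Ahmadi-Javid and Mohammadi (2026) determine the optimal competitive ratio for profit. Capacity is never released in these models, so the chain of rejections described above cannot occur. Guarantees for reusable capacity, such as those of Levi and Radovanović (2010), concern accepted revenue. They do not control the relative rejection cost of a bank that accepts almost all of its demand.

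Competitive analysis of rejection cost goes back to Blum, Kalai, and Kleinberg (2001). Alon, Azar, and Gutner (2009) obtain polylogarithmic ratios for weighted requests in general networks. Both papers allow preemption and have no departures. Our main borrowed tool comes from *online bidding*, in which one pays for increasing bids until a hidden threshold is reached. Doubling has ratio $4$, randomly shifted powers of $e$ have ratio $e$, and both are optimal (Chrobak, Kenyon, Noga, and Young, 2008). We use these two strategies, and our lower bound adapts the dual argument of that paper. We also build on the classical device of assigning service times in order of admission (Whitt, 1981).

Our contributions are an exact formula for the worst-case ratio of every order under memoryless pickups, an order that depends only on the penalties and achieves ratio $e$ under every pickup-time distribution, and matching lower bounds. The new order may refuse a parcel although a locker of its own size is vacant, which Suárez et al. forbid. We also determine the worst-case price of that restriction, and find that no constant bounds it.

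Section 2 sets up the model and describes how an order behaves within one cycle. Section 3 proves the general cost comparison and constructs the order. Section 4 treats large banks with Poisson demand, and Section 5 gives the worst-case instances.

## 2 Processing Orders for the Multi-size Locker-Admission Problem

### 2.1 Model and Benchmarks

There are $b_i$ lockers of size $i\in\{1,\dots,n\}$, and rejecting a size-$i$ parcel costs $\pi_i$, where $0<\pi_1\le\dots\le\pi_n$. For a vector $v$, write $T_i(v)=\sum_{k\ge i}v_k$, and let $B_i=T_i(b)$. Relocation is free, so a vector $y$ of parcel counts fits exactly when $T_i(y)\le B_i$ for all $i$.

Cycle $t$ begins with a vector $x_t$ of stored parcels, where $x_1=0$. A batch $A_t$ arrives, and the operator rejects an integer vector $r_t$ with $0\le r_t\le A_t$ such that $y_t=x_t+A_t-r_t$ fits. A parcel admitted in cycle $t$ with holding time $S\ge1$ is present in cycles $t,\dots,t+S-1$. Holding times are i.i.d. with finite mean $\bar S$, and no policy learns one before the pickup occurs. Pickups are *memoryless* if $S$ is geometric with parameter $p\in(0,1)$. Unless stated otherwise, $(A_t)$ is an arbitrary process with finite means, independent of the holding times.

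For a policy $\mu$, let
$$J_H^\mu=\mathbb E\sum_{t\le H}\pi\cdot r_t,\qquad g^\mu=\limsup_{H\to\infty}J^\mu_H/H .$$
We use three classes of possibly randomized policies.

- An *online* policy may use the entire history, including parcel ages.
- A *clairvoyant* policy may also use all future batches.
- An *admissible* policy is online and obeys the *own-size rule*: an arrival must be admitted if a locker of exactly its size is vacant after relocation.

The own-size rule does not restrict a size $k$ with $b_k=0$. When $x_t\le b$, it says that $r_{t,k}\le(x_{t,k}+A_{t,k}-b_k)^+$ for all $k$.

The infima of $g^\mu$ over clairvoyant, online, and admissible policies are denoted by
$$g^{\rm cl}\le g^{\rm on}\le g^* .$$
With i.i.d. batches and memoryless pickups, $g^*$ is the value of the Markov decision process of Suárez et al. (2026).

### 2.2 Buffer Sizes and Regular Cycles

An *order* $\sigma$ is the policy that goes through the sizes in a fixed sequence and admits as many arrivals of each size as the tail constraints allow. It governs the selection of parcels, which are placed afterwards. AA is the order $n,n-1,\dots,1$, and it is admissible. A *random order* is drawn once, before the first cycle.

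Call a size a *buffer* if it is processed after all larger sizes. Let $k_1<k_2<\cdots$ be the buffers, the last of which is $n$, and put $k_0=0$. They divide the sizes into *blocks* $I_l=(k_{l-1},k_l]$. For $i\in I_l$, write $\operatorname{buf}(i)=k_l$. This is the size processed last among $i,\dots,n$. A *block order* finishes each block before starting any block of smaller sizes. AA is a block order in which every size is a buffer.

Define the overflows
$$o_{t,i}=T_i(x_t+A_t)-B_i,\qquad o_t=\max_i o_{t,i}^+ .$$
Cycle $t$ is *regular* if $o_t\le\min_iA_{t,i}$.

**Lemma 1.** *Every order rejects at most $o_t$ parcels in cycle $t$. In a regular cycle it rejects only buffer sizes, and if it rejects a parcel of size $k_l$, then $T_i(y_t)=B_i$ for some $i\in I_l$.*

*Proof.* If a size-$k$ parcel is rejected, some constraint $i\le k$ is tight immediately after size $k$ is processed, and it stays tight. Let $i_0$ be the smallest index that is tight at the end. All rejected sizes are at least $i_0$, so the number of rejections is $T_{i_0}(r_t)=o_{t,i_0}\le o_t$.

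Now let the cycle be regular, and take $k$ and $i$ as above. A size $k'\ge i$ processed after $k$ would be rejected in full. There would then be at least $1+A_{t,k'}>o_t$ rejections, which is impossible. Hence $k=\operatorname{buf}(i)$. ∎

Irregular cycles can be bounded without reference to a policy. Let $Z_t$ be the occupancy, after batch $t$, of an unlimited bank that admits everything. Define
$$O_t=\max_i\,(T_i(Z_t)-B_i)^+,\qquad \mathcal E_H=\sum_{t\le H}\mathbb E\bigl[O_t;\ O_t>\min_iA_{t,i}\bigr],\qquad \bar{\mathcal E}=\limsup_{H\to\infty}\mathcal E_H/H .$$

**Lemma 2.** *Under any order, the expected number of rejections in irregular cycles $t\le H$ is at most $\mathcal E_H$. Every clairvoyant policy satisfies $J_H^\mu\ge(\pi_1/\bar S)\sum_{t\le H}\mathbb EO_t$.*

*Proof.* Give each arrival one holding time, used in both the actual and the unlimited bank. Then $x_t+A_t\le Z_t$, so $o_t\le O_t$, and Lemma 1 gives the first claim. Since $y_t$ fits, at least $O_t$ of the parcels counted in $Z_t$ were rejected. A parcel's holding time is independent of the decision to reject it, so each rejection is counted in at most $\bar S$ cycles in expectation. ∎

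## 3 The Cost of a Processing Order

### 3.1 Comparison with a Clairvoyant Policy

Set $q=1$ for a general holding-time distribution, and $q=1-p$ for memoryless pickups. For $j\in I_l$, define
$$V_j^\sigma=\max_{1\le h\le l}\ \sum_{s=h}^{l}q^{s-h}\pi_{k_s},\qquad\qquad \Gamma(\sigma,q)=\max_j\frac{\mathbb EV^\sigma_j}{\pi_j}. \tag{1}$$
The expectation is over the order, if it is random. For $q=1$, the number $V_j^\sigma$ is the total paid by bidding $\pi_{k_1},\pi_{k_2},\dots$ until size $j$ is covered.

**Theorem 1.** *For every order $\sigma$, every clairvoyant policy $\mu$ with rejections $r_t^*$, and every horizon $H$,*
$$J_H^\sigma\le\mathbb E\sum_{t\le H}V^\sigma\cdot r_t^*+\pi_n\mathcal E_H .$$
*Consequently, every deterministic or random order satisfies*
$$g^\sigma\le\Gamma(\sigma,q)\,g^{\rm cl}+\pi_n\bar{\mathcal E}. \tag{2}$$

*Proof.* By Lemma 2, it suffices to bound the cost of $\sigma$ in regular cycles by the first term. Condition on the batches and on the internal randomness of $\mu$. Stars refer to the system run by $\mu$.

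*General holding times.* Fix a block $I_l$. Call the sizes in $I_l\setminus\{k_l\}$ *light* and the sizes $k_l,\dots,n$ *heavy*. Over cycles $1,\dots,t$, let

- $Y_t$ count the heavy arrivals,
- $U_t$ count the size-$k_l$ parcels rejected by $\sigma$ in regular cycles, and
- $U_t^*$ count the light and heavy parcels rejected by $\mu$.

We construct a coupling under which $U_t\le U_t^*$ for all $t$. Multiplying $\mathbb EU_H\le\mathbb EU_H^*$ by $\pi_{k_l}$ and summing over $l$ then gives the bound for $q=1$.

Draw a holding time for each light arrival, and a further list $S_1,S_2,\dots$, all independently. In both systems an admitted light parcel uses its own holding time. Sizes below $I_l$ use separate independent holding times. Heavy parcels receive theirs after the decision in each cycle, as follows.

Under $\sigma$, each heavy arrival not counted in $U$ consumes the next list entry. The entry is its holding time if it is admitted, and is discarded otherwise. Thus $\nu_t=Y_t-U_t$ entries have been consumed by the end of cycle $t$.

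Under $\mu$, the holding times of the light parcels just rejected are first added to a first-in-first-out reserve. Each admitted heavy parcel then takes a holding time from the reserve, or the next list entry if the reserve is empty. Let $P_t$ be the size of the reserve and $\nu_t^*$ the number of entries consumed at the end of cycle $t$. Counting heavy admissions gives
$$\nu_t^*-P_t=Y_t-U_t^* .$$

In each system, every admitted parcel receives a variable that this system has not used before, selected on the basis of its own history. Both systems therefore have the correct law.

Let $\tau_j$ and $\tau_j^*$ be the cycles in which entry $j$ is consumed, and suppose that $t$ is the first cycle with $U_t>U_t^*$. If $\tau_j^*=s<t$, then $P_s=0$. Hence $j\le\nu_s^*=Y_s-U_s^*\le\nu_s$, and so $\tau_j\le\tau_j^*$. Since $S_j\ge1$, it follows that
$$D^*:=\#\{j:\tau_j^*+S_j\le t\}\ \le\ D:=\#\{j:\tau_j+S_j\le t\}.$$

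The count $U$ increases in cycle $t$, so Lemma 1 gives $i\in I_l$ with $T_i(y_t)=B_i$. Let $L$ count the light arrivals so far that have size at least $i$ and whose own holding time, measured from arrival, covers cycle $t$. Then $B_i\le L+\nu_t-D$.

Under $\mu$, each of these $L$ holding times is either in the reserve or belongs to a parcel of size at least $i$ admitted no earlier than the original arrival. That parcel is still present. Therefore
$$T_i(y_t^*)\ge L-P_t+\nu_t^*-D^*\ge L+Y_t-U_t^*-D>L+\nu_t-D\ge B_i,$$
which contradicts feasibility.

*Memoryless pickups.* For a set $I$ of sizes, let $c(I)$ be the maximum of $\sum_{s\ge0}q^s\pi_{k_{l_s}}$ over increasing sequences $l_0<l_1<\cdots$ of blocks that meet $I$. Put $c(\emptyset)=0$. The function $c$ is monotone. It is also subadditive, because splitting a sequence into two subsequences can only lower the exponents. Among sequences of a given length the highest blocks are best, so $c((0,j])=V_j^\sigma$. Prepending block $l$ to a sequence shows that
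$$c(I)\ge\pi_{k_l}+q\,c\bigl(I\cap(k_l,n]\bigr)\qquad\text{whenever $I$ meets $I_l$.}\tag{3}$$

For count vectors $u$ and $v$, assign each parcel of $u$ either to a distinct parcel of $v$ or to a dummy of size $0$. Assigning size $j$ to size $k$ costs $c((k,j])$, which is zero if $k\ge j$. Let $\Phi(u,v)$ be the minimum total cost. It is nondecreasing in $u$, and for count vectors $w$,
$$\Phi(u+w,v+w)=\Phi(u,v),\qquad \Phi(u,v)\le\Phi(u,v+w)+V^\sigma\cdot w. \tag{4}$$
It suffices to check (4) when $w$ is one parcel, of size $s$. Pairing its two copies gives "$\le$" in the equality. For "$\ge$", delete both copies. If they belonged to different pairs $j\to s$ and $s\to k$, form the pair $j\to k$ and use $(k,j]\subseteq(k,s]\cup(s,j]$. For the inequality, send the partner of the removed parcel to a dummy and use the same inclusion with $k=0$.

We claim that in a regular cycle, with the index $t$ omitted,
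$$\pi\cdot r+q\,\Phi(y,y^*)\le\Phi(y+r,y^*). \tag{5}$$
Take an optimal assignment of $y+r$ to $y^*$, and consider the blocks with $r_{k_l}>0$ from the top down. Let $i\in I_l$ be the tight index from Lemma 1. The number of pairs $j\to k$ with $k<i\le j$ is at least
$$T_i(y+r)-T_i(y^*)\ge T_i(r)=\sum_{s\ge l}r_{k_s}.$$
We can therefore select $r_{k_l}$ such pairs that were not selected for higher blocks. In each, reassign $j$ to a distinct size-$k_l$ parcel of $r$. The result is an assignment of $y+r$ to $y^*+r$. By (3), the old cost of a selected pair is at least $\pi_{k_l}$ plus $q$ times its new cost. Other pairs are unchanged. Summing and applying the equality in (4) proves (5).

In an irregular cycle, (5) holds without the term $\pi\cdot r$, by monotonicity. In every cycle, (4) gives
$$\Phi(y+r,y^*)\le\Phi(x+A,x^*+A)+V^\sigma\cdot r^*=\Phi(x,x^*)+V^\sigma\cdot r^* .$$

Finally, take an optimal assignment of $y_t$ to $y_t^*$ and let paired parcels share one pickup trial. This preserves the law of each system. Each pair survives with probability $q$, so $\mathbb E\Phi(x_{t+1},x_{t+1}^*)\le q\,\mathbb E\Phi(y_t,y_t^*)$. Hence
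$$\mathbb E[\pi\cdot r_t;\ t\text{ regular}]+\mathbb E\Phi(x_{t+1},x^*_{t+1})\le\mathbb E\Phi(x_t,x_t^*)+\mathbb E\,V^\sigma\cdot r_t^* .$$
Summing over $t$ from the empty state completes the proof. ∎

The additive term in (2) cannot be omitted, because small banks may require reservation.

**Counterexample 1.** Take $b=(0,1)$, a fixed $p$, independent Poisson arrivals with means $(1,\lambda)$, and $\pi=(1,\lambda^{-2})$. Under either order, the locker is occupied at the start of each cycle after the first with probability at least $(1-p)(1-e^{-1})$. The average cost is therefore at least a constant times $1/\lambda$. Rejecting all small parcels and admitting large ones when possible costs $O(1)$ as $\lambda\to0$.

### 3.2 Rounded-Penalty Order

Fix $\gamma>1$ and $\theta\in[0,1)$. Let $\hat\pi_j$ be $\pi_j$ rounded up to the grid $\{\gamma^{z+\theta}:z\in\mathbb Z\}$. The *rounded-penalty order* processes sizes by decreasing $\hat\pi_j$ and breaks ties by *increasing* size. It is a block order whose blocks are the level sets of $\hat\pi$.

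**Lemma 3.** *For uniformly random $\theta$, the rounded-penalty order is a mixture of at most $n$ orders, and*
$$\Gamma(\sigma,q)\le e\quad\text{if }\gamma=e,\qquad\qquad \Gamma(\sigma,1-p)\le\frac{1-p}{p\ln(1/p)}\quad\text{if }\gamma=1/p .$$
*For $\gamma=2$ and any fixed $\theta$, $\Gamma(\sigma,q)\le4$.*

*Proof.* As $\theta$ goes around the circle $\mathbb R/\mathbb Z$, the blocks change only when a grid point crosses a penalty. This happens at most $n$ times. Rounded penalties of consecutive blocks differ by a factor of at least $\gamma$, so
$$V_j^\sigma\le\hat\pi_j\,\sup_{m\ge0}\sum_{s=0}^mq^{m-s}\gamma^{-s}.$$
The sum is at most $\gamma/(\gamma-1)$. When $\gamma=1/p$ and $q=1-p$, it is at most $(p+q)^m=1$. We always have $\hat\pi_j<\gamma\pi_j$. For uniform $\theta$, the variable $\log_\gamma(\hat\pi_j/\pi_j)$ is uniform on $[0,1)$, so $\mathbb E\hat\pi_j=\pi_j(\gamma-1)/\ln\gamma$. The three bounds follow. ∎

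**Remark 1.** With $\gamma=e$, the order uses no information about demand, capacities, or pickup times. Knowing $p$ can improve the guarantee: the second bound is below $1.45$ at $p=0.5$ and below $1.10$ at $p=0.84$.

**Remark 2.** For AA, (1) gives $\Gamma\le\sum_{s<n}q^s$, with equality for equal penalties. In the experiments of Suárez et al. (2026), penalties at least double from one size to the next and $p\ge0.25$, so $\Gamma(\mathrm{AA},1-p)\le1.25$. Flatter penalties behave differently. For $\pi=(1,1.1,1.2,1.3)$ and $p=0.33$, the ratio is about $2.05$ for AA and $1.3$ for the smallest-first order.

## 4 Large Banks with Poisson Demand

The optimal cost of a large bank may be exponentially small, so a small additive error does not by itself give a ratio. The next theorem controls the relative error. Its first part includes every bank whose capacity covers its mean offered load, and its second part includes all banks.

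**Theorem 2.** *Fix $\pi$, the holding-time distribution, and $\lambda\in(0,\infty)^n$, and let $\lambda_{\min}=\min_i\lambda_i$. Let the arrivals be independent Poisson variables with means $N\lambda_i$, where $N\ge1$. There are constants $C,c>0$, independent of $N$ and $b$, with the following properties.*

*(i) If $B_i\ge N\bigl(\bar S\,T_i(\lambda)-\lambda_{\min}/2\bigr)$ for all $i$, then every deterministic or random order satisfies*
$$g^\sigma\le\bigl(\Gamma(\sigma,q)+Ce^{-cN}\bigr)\,g^{\rm cl}.$$

*(ii) If pickups are memoryless, then for every $b\in\mathbb Z_+^n$, every deterministic or random block order satisfies*
$$g^\sigma\le\bigl(\Gamma(\sigma,1-p)+CN^{-1/2}\bigr)\,g^{\rm cl}.$$

*Proof.* (i) Write $Z_t=A_t+Z_t'$. The coordinates of $A_t$ and $Z'_t$ are independent Poisson variables, and the mean of $Z'_{t,i}$ increases to $N\lambda_i(\bar S-1)$. Let $A$, $Z$, and $O$ denote the limiting variables. Then
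$$\bar{\mathcal E}=\mathbb E[O;\,O>\min_iA_i],\qquad g^{\rm cl}\ge\pi_1\mathbb EO/\bar S,$$
the latter by Lemma 2. By (2), it suffices to show that $\bar{\mathcal E}\le Ce^{-cN}\mathbb EO$. Since $\bar{\mathcal E}\le\mathbb EO$, we may assume that $N$ is large.

With $h=\lceil3N\lambda_{\min}/4\rceil$,
$$\bar{\mathcal E}\le\mathbb E[O;\ \min_iA_i<h]+\mathbb E[O;\ O>h].$$
A nondecreasing and a nonincreasing function of independent variables have nonpositive covariance (Harris, 1960). The first term is thus at most $\Pr(\min_iA_i<h)\,\mathbb EO$, and this probability is exponentially small.

For the second term, fix $i$ and let $X=T_i(Z)$, a Poisson variable with mean $\Lambda=N\bar S\,T_i(\lambda)$. Put $B'=\max\{B_i,\lceil\Lambda\rceil\}$ and $h'=B_i+h-B'$. The hypothesis gives $h'\ge N\lambda_{\min}/4-1$. Then
$$\mathbb E[X-B_i;\ X-B_i>h]=\sum_{k\ge1}(k+h)\Pr(X=B'+h'+k)\le(1+h)\,\mathbb E(X-B')^+\prod_{s=1}^{h'}\frac{\Lambda}{\Lambda+s}.$$
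The product is exponentially small in $N$, and $\mathbb E(X-B')^+\le\mathbb EO$. Summing over $i$ proves (i).

(ii) We may assume that the hypothesis of (i) fails. Then $\mathbb EO\ge N\lambda_{\min}/2$, so $g^{\rm cl}$ is at least a constant times $N$. It suffices to prove $g^\sigma\le\Gamma g^{\rm cl}+O(\sqrt N)$ uniformly in $b$.

Fix a block order and let
$$\mathcal P=\{u:\ 0\le u\le N\lambda,\ \ T_i(u)\le pB_i\text{ for all }i\}.$$
Write $k\prec j$ if $k$ is processed before $j$, and define recursively
$$u_j^\circ=\min\Bigl\{N\lambda_j,\ \min_{i\le j}\Bigl(pB_i-\sum_{k\ge i,\ k\prec j}u_k^\circ\Bigr)\Bigr\}. \tag{6}$$
Upper bounds on a laminar family of coordinate sums define a polymatroid. On a polymatroid, filling the coordinates greedily in order of nonincreasing nonnegative weights maximizes the weighted sum (Edmonds, 1970). The weights $w_j=\pi_{\operatorname{buf}(j)}$ are nonincreasing along a block order, so $u^\circ$ maximizes $w\cdot u$ over $\mathcal P$.

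For a clairvoyant policy $\mu$, let $\bar u$ be a limit point of its time-averaged expected admissions. Expected pickups of sizes at least $i$ never exceed $pB_i$ per cycle, so $\bar u\in\mathcal P$. Also $\pi\cdot(N\lambda-\bar u)\le g^\mu$. Since $\pi\le w\le V^\sigma$,
$$\pi\cdot(N\lambda-u^\circ)\le w\cdot(N\lambda-u^\circ)\le V^\sigma\cdot(N\lambda-\bar u). \tag{7}$$

Now run $\sigma$ in stationarity. The chain is finite and the empty state is always reachable, so the stationary distribution is unique. Let $u$ be the admitted vector and $y^-$ the occupancy after the preceding replenishment. Flow balance gives $\mathbb Eu=p\,\mathbb Ey^-\in\mathcal P$. In particular $\mathbb Ey^-\le N\lambda/p$, so the binomial fluctuation $\chi=\|x-qy^-\|_1$ has mean $O(\sqrt N)$.

The vector $u$ obeys (6) with $A_j$ in place of $N\lambda_j$ and $B_i-T_i(x)$ in place of $pB_i$. Since $B_i-T_i(x)\ge pB_i-\chi$,
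$$(u_j^\circ-u_j)^+\le|A_j-N\lambda_j|+\chi+\sum_{k\prec j}|u_k-u_k^\circ| .$$
From $\mathbb Eu\in\mathcal P$ we also get $\mathbb Eu_j-u_j^\circ\le\sum_{k\prec j}\mathbb E|u_k-u^\circ_k|$. Using $|a|=a+2(-a)^+$, induction along the order gives $\mathbb E|u_j-u_j^\circ|=O(\sqrt N)$ for all $j$. Hence $g^\sigma=\pi\cdot(N\lambda-u^\circ)+O(\sqrt N)$. Apply (7), average over the order, and take the infimum over $\mu$. ∎

**Remark 3.** Under Poisson demand, each order has a limiting average cost, because the system regenerates whenever the unlimited bank empties. Thus, in either part of Theorem 2, one of at most $n$ explicit deterministic orders costs at most $(e+o(1))g^{\rm cl}\le(e+o(1))g^*$. Because (ii) is uniform in $b$, the same factor applies to the locker-assortment objective of rejection cost plus facility cost.

## 5 Worst-Case Instances

Throughout this section, pickups are memoryless and $q=1-p$. Call an instance *$\delta$-regular* if $g^{\rm cl}>0$ and $\pi_n\bar{\mathcal E}\le\delta g^{\rm cl}$. On such instances, (2) gives $g^\sigma\le(\Gamma(\sigma,q)+\delta)g^{\rm cl}$. All our lower bounds are attained within this class.

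### 5.1 A Surplus That Moves Up the Sizes

We first prescribe the excess load and then choose arrivals that produce it. Let $(d_t)_{t\in\mathbb Z}$ be a bounded process in $\mathbb R^n$, independent of pickups, whose coordinates are at most $\bar d$, where $\bar d\ge1$. Put $d_{t,n+1}=0$ and $\eta_t=d_t-qd_{t-1}$. For a large integer $M$, set
$$b_i=CM,\qquad A_{t,i}=\bigl\lfloor pCM+M(\eta_{t,i}-\eta_{t,i+1})\bigr\rfloor. \tag{8}$$
The integer $C$, independent of $M$, is chosen so that all these arrival counts are at least $(\bar d+4)M$. When $d$ is deterministic, we use independent Poisson arrivals with these means instead.

Under any clairvoyant policy, put $z_t=\sum_{s=1}^tq^{t-s}r_s$ and define $\xi_t$ by
$$T_i(y_t)-B_i=Md_{t,i}-T_i(z_t)+\xi_{t,i}. \tag{9}$$
Equivalently,
$$o_{t,i}=Md_{t,i}-qT_i(z_{t-1})+\xi_{t,i}. \tag{10}$$
Direct substitution gives
$$\xi_{t,i}-q\xi_{t-1,i}=T_i(x_t-qy_{t-1})+T_i(A_t)-pB_i-M\eta_{t,i},$$
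whose right side has $L^2$-norm $O(\sqrt M)$. Hence $|\xi_t|:=\max_i|\xi_{t,i}|$ has $L^2$-norm $O(\sqrt M+q^tM)$, uniformly over policies. The same holds for the unlimited bank, with $z=0$.

Call cycle $t$ *good* if $|\xi_t|\le M$ and $\min_iA_{t,i}\ge(\bar d+3)M$. Good cycles are regular by (10). By Chebyshev's inequality, a late cycle fails to be good with probability $O(1/M)$. Write $\langle X\rangle=\limsup_HH^{-1}\sum_{t\le H}\mathbb E|X_t|$, and put
$$\zeta_t=|\xi_t|+\bigl(M+T_1(A_t)\bigr)\mathbf 1\{t\text{ is not good}\}.$$
The Cauchy–Schwarz inequality gives $\langle\zeta\rangle=O(\sqrt M)$. Applied to the unlimited bank, the same argument gives $\bar{\mathcal E}=O(\sqrt M)$.

We use families of such instances indexed by $\epsilon\downarrow0$. The values $p$, $\pi_1$, $\pi_n$ and an integer $m$ stay fixed, while $n$ may grow. Time contains disjoint *episodes*, which start at rate $\epsilon$. An episode consists of $\tau\le m$ consecutive cycles, called steps $1,\dots,\tau$, and has *critical sizes* $i_1<\dots<i_\tau$. The family is a *ladder* if there are variables $\Delta_t\ge0$ with $\langle\Delta\rangle=o(\epsilon)$ such that the following hold.

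- **(L1)** In step $h$, we have $d_{t,i_h}\ge q^{h-1}-\Delta_t$, and $d_{t,i}\le q^{h-1}\mathbf 1\{i\le i_h\}+\Delta_t$ for all $i$.
- **(L2)** Outside episodes, $d_{t,i}\le\Delta_t$ for all $i$.
- **(L3)** If $t$ lies in an episode, the sum of $q^{t-s}$ over the cycles $s$ of earlier episodes is at most $\Delta_t$.

An average cost is *negligible* if it is at most $o(\epsilon)M+O_\epsilon(\sqrt M)$. We always take $\epsilon$ small first and $M$ large afterwards. Given an order, call step $h$ *charged* if $h=1$ or $\operatorname{buf}(i_{h-1})<i_h$.

**Lemma 4.** *A ladder has the following properties.*

*(a) Suppose that a policy rejects $M$ parcels of one size at least $i_\tau$ in the first step of each episode, or all of them if fewer arrive. If it applies AA to all remaining arrivals, its other costs are negligible.*

*(b) Up to a negligible average cost, uniformly over orders, an order pays at least $Mq^{h-1}\pi_{\operatorname{buf}(i_h)}$ in each charged step $h$.*

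*(c) For every $\delta>0$, the instances are eventually $\delta$-regular.*

*Proof.* (a) If the first step is good, its planned rejections contribute $Mq^{h-1}$ to $T_i(z_t)$ in step $h$, for every $i\le i_\tau$. By (10) and (L1), the overflow left for AA is then at most $M\Delta_t+|\xi_t|$. The same bound holds outside episodes by (L2). If the first step is not good, the bound increases by at most $M$ in each of at most $m$ cycles. Lemma 1 gives the claim.

(b) For every cycle $s$ and size $i$,
$$T_i(r_s)\le M\max\{d_{s,j}^+:\operatorname{buf}(j)\ge i\}+\zeta_s. \tag{11}$$
This is immediate if $s$ is not good or $T_i(r_s)=0$. Otherwise, let $k_l$ be the smallest rejected size that is at least $i$. Lemma 1 gives a tight $j\in I_l$, so $T_i(r_s)=T_j(r_s)=o_{s,j}$, and (10) applies.

Let $t$ be a charged step $h$, and take $i=i_h$. If $h>1$, then $\operatorname{buf}(j)\ge i$ implies $j>i_{h-1}$. The maximum in (11) is therefore at most $\Delta_s$ in earlier steps of this episode. It is at most $\Delta_s$ outside episodes and at most $1+\Delta_s$ in earlier episodes.

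Feasibility, (9), and (L1) give $T_i(z_t)\ge Mq^{h-1}-M\Delta_t-\zeta_t$. Subtracting the earlier rejections and using (L3), we obtain
$$T_i(r_t)\ge Mq^{h-1}-M\Delta_t-\sum_{s=1}^tq^{t-s}(M\Delta_s+\zeta_s).$$
The subtracted terms have negligible time average. If $t$ is good, every parcel counted on the left has size at least $\operatorname{buf}(i)$. If $t$ is not good, the right side is nonpositive. This proves (b).

(c) In a first step, (9) for the unlimited bank gives $O_t\ge M(1-\Delta_t)-|\xi_t|$. By Lemma 2, eventually $g^{\rm cl}\ge p\pi_1\epsilon M/2$, whereas $\bar{\mathcal E}=O_\epsilon(\sqrt M)$. ∎

### 5.2 Periodic Poisson Demand

The first application shows that (1) is exact for every deterministic order, every penalty vector, and every $p$.

**Theorem 3.** *Fix $n$, $\pi$, $p$, and $\delta>0$. For every deterministic order $\sigma$, there is a $\delta$-regular instance with independent Poisson arrivals and periodic means in which*
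$$g^\sigma\ge(\Gamma(\sigma,q)-\delta)\,g^{\rm on}.$$
*There is also such an instance in which $g^*\ge(\Gamma(\mathrm{AA},q)-\delta)\,g^{\rm on}$.*

*Proof.* Since $V^\sigma$ is constant on blocks, $\Gamma(\sigma,q)=V_j^\sigma/\pi_j$ for a size $j$ that is the smallest in its block $I_l$. Let the maximum defining $V_j^\sigma$ be attained at $h=l_0$. Take the smallest sizes of $I_{l_0},\dots,I_l$ as the critical sizes.

Start an episode every $1/\epsilon$ cycles, where $1/\epsilon$ is an integer. Set $d_{t,i}=q^{h-1}\mathbf 1\{i\le i_h\}$ in step $h$, and $d_t=0$ outside episodes. This is a ladder with $\Delta_t=q^{1/\epsilon-m}/p$. Every step is charged, so Lemma 4(b) gives $g^\sigma\ge\epsilon M(V_j^\sigma-o(1))$. The calendar is deterministic, so the policy of Lemma 4(a) with size $j$ is online. Hence $g^{\rm on}\le\epsilon M(\pi_j+o(1))$.

For the second claim, use the instance built for AA and consider any admissible policy. Subtracting consecutive equations in (10) gives
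$$x_{s,k}+A_{s,k}-b_k\le M(d_{s,k}-d_{s,k+1})+2|\xi_s| .$$
In a good cycle the right side lies in $[0,3M]$ and $A_{s,k}\ge3M$, so $x_s\le b$. The own-size rule then bounds $r_{s,k}$ by that right side. Thus, in every cycle,
$$T_i(r_s)\le Md_{s,i}+2n\zeta_s .$$
Use this in place of (11) in the proof of Lemma 4(b). Up to a negligible error, the policy rejects at least $Mq^{h-1}$ parcels of size at least $i_h$ in each step $h$. It therefore satisfies the same lower bound as AA. ∎

**Remark 4.** Since $g^*\le g^{\rm AA}$, the worst-case price of the own-size rule on $\delta$-regular instances tends to exactly $\Gamma(\mathrm{AA},q)$ as $\delta\to0$. For equal penalties this is $(1-q^n)/p$. A policy with a universal guarantee relative to $g^{\rm on}$ must therefore give up the rule.

**Remark 5.** For $\pi=(1,2,\dots,n)$, the number $\Gamma(\sigma,1)$ is the competitive ratio of the buffers viewed as bids. For every $a<4$, there is an $n$ for which no deterministic bid set is $a$-competitive (Chrobak et al., 2008). Letting $p\to0$ in Theorem 3 shows that the constant $4$ in Lemma 3 is optimal among deterministic orders chosen from the penalties alone.

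### 5.3 Independent and Identically Distributed Batches

The preceding instances use a calendar. With enough sizes, the occupancy of the bank can itself record how far an episode has progressed, and i.i.d. batches suffice.

**Theorem 4.** *Let $\delta>0$. Each of the following holds in some $\delta$-regular instance with i.i.d. finite-support batches, memoryless pickups, and strictly increasing penalties.*

*(i) $g^{\rm AA}\ge(1/p-\delta)\,g^*$, where $p\in(0,1)$ may be prescribed.*

*(ii) $g^{\rm on}\ge(e-\delta)\,g^{\rm cl}$.*

*(iii) $g^\sigma\ge(e-\delta)\,g^{\rm on}$ for every order $\sigma$.*

*Proof.* We allow tied penalties. Replacing $\pi_i$ by $\pi_i(1+\delta'i/n)$ at the end removes the ties and changes every cost by a factor of at most $1+\delta'$.

*Construction.* Fix $m$, $p$, and $\gamma\ge1$, and let $L=\lceil\epsilon^{-2}\rceil$. Draw i.i.d. letters $(\omega_t)_{t\in\mathbb Z}$. With probability $\epsilon$, the letter is a *start letter* carrying a label $\ell\in\{1,\dots,m\}$. Otherwise it is an *ordinary letter*, uniform on $\{1,\dots,L\}$. There are two versions.

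- In the *hidden* version, $\ell=m$ always, and only the letters $1,\dots,\lfloor L/\gamma\rfloor$ are *usable*.
- In the *announced* version, $\Pr(\ell\ge h)=\gamma^{1-h}$ for $h\le m$, and all ordinary letters are usable.

For $1\le h\le m$, let $G_h$ be the set of words $w=(w_2,\dots,w_h)$ of distinct usable letters. Thus $G_1$ contains only the empty word. Create one size for each word, ordered so that $G_1<G_2<\dots<G_m$. Sizes in $G_h$ have penalty $\gamma^{h-1}$.

A word $w\in G_h$ *matches* at time $t$ if the last $h$ letters are a start letter with label at least $h$, followed by $w_2,\dots,w_h$. In that case $t$ is step $h$ of an episode, with critical size $w$. At most one word matches at a time. If $w$ matches and $h>1$, its prefix in $G_{h-1}$ matched one cycle earlier. Episodes are therefore well defined, and in both versions $\Pr(\tau\ge h)=\gamma^{1-h}-o(1)$.

For $w\in G_h$, define $f_w$ to be $q^{h-1}$ on start letters with label at least $h$, to be $q^{h-s}$ on $w_s$, and to be zero elsewhere. With $\Sigma_h=\sum_{a=0}^{h-1}q^{2a}$ and $\kappa=2/(p^2q^m)$, set
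$$d_{t,w}=q^{h-1}+\kappa\Bigl(\sum_{a\ge0}q^af_w(\omega_{t-a})-\Sigma_h\Bigr). \tag{12}$$
Then $|d_{t,w}|\le1+\kappa/p$. Moreover, $\eta_t=d_t-qd_{t-1}$ depends only on $\omega_t$, so the batches (8) are i.i.d. with finite support. We may let online policies observe $\omega_t$, since they can sample a letter from its conditional distribution given $A_t$.

*The ladder conditions.* Let $W=\lceil2\ln\epsilon/\ln q\rceil$, which exceeds $m$ for small $\epsilon$. The terms with $a\ge W$ add between $0$ and $\kappa\epsilon^2/p$ to (12). Except with probability $O(W^2\epsilon^2)$, the last $W$ letters contain at most one start letter and no repeated ordinary letter.

On this event, the sum over $a<W$ is an inner product $\alpha\cdot\alpha'$ in $\mathbb R^h$. Here $\alpha_s=q^{h-s}$. The coordinate $\alpha'_s$ is $q^a$ if the $s$th symbol of the pattern occurs at time $t-a$ in the window, and zero if it is absent. The first symbol of the pattern is a start letter with label at least $h$. Distinct symbols occur at distinct times, so $\|\alpha'\|_2^2\le\Sigma_h=\|\alpha\|_2^2$.

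If $w$ matches, then $\alpha'=\alpha$ and the inner product is $\Sigma_h$. Otherwise some coordinates differ by at least $pq^{h-1}$, and
$$\alpha\cdot\alpha'\le\Sigma_h-\tfrac12\|\alpha-\alpha'\|_2^2\le\Sigma_h-\tfrac12p^2q^{2h-2}\le\Sigma_h-q^{h-1}/\kappa .$$
Thus (L1) and (L2) hold with an error that is $O(\epsilon^2)$ on this event and bounded otherwise. The sum in (L3) has mean at most $m^2\epsilon^2/p$, since each of its terms requires two start letters. Adding these errors gives $\langle\Delta\rangle=O(\epsilon^2\ln^2(1/\epsilon))=o(\epsilon)$.

*Part (i).* Take $\gamma=1$. Append a largest size $n$ with penalty $1$ and $d_{t,n}=0$, and build the instance (8). Then replace all size-$(n-1)$ lockers by size-$n$ lockers. Among the tail capacities only $B_n$ changes. Hence (9) holds with $d_{t,n}=-C$, and Lemma 4 still applies.

The policy of Lemma 4(a) with size $n-1$ is admissible, because $b_{n-1}=0$. Therefore $g^*\le\epsilon M(1+o(1))$. Every step is charged under AA, so
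$$g^{\rm AA}\ge\epsilon M\Bigl(\frac{1-q^m}{p}-o(1)\Bigr).$$
Choosing $m$ large proves (i).

For the other parts, take $\gamma>1$ and put
$$\beta=\frac{e\ln\gamma}{\gamma},\qquad Q=1+(m-1)(1-1/\gamma).$$
The inequality $e^v\ge ev$ gives
$$\gamma^{u-1}\ge\beta u\qquad(u\ge0). \tag{13}$$
A variable $X$ on $\{1,\dots,m\}$ with $\Pr(X\ge h)=\gamma^{1-h}$ has $\mathbb E\gamma^{X-1}=Q$.

*Part (ii).* Use the hidden version. A clairvoyant policy can apply Lemma 4(a) with size $i_\tau$, so $g^{\rm cl}\le\epsilon M(Q+o(1))$.

Under any online policy, (9) and (L1) imply that in each step $h$,
$$\sum_{s=1}^tq^{t-s}T_{i_h}(r_s)\ge Mq^m-M\Delta_t-|\xi_t| .$$
Multiply by $\gamma^{h-1}$, sum over all steps up to cycle $H$, and take expectations. Per cycle, the right side is at least $\epsilon M(mq^m-o(1))$ in the limit.

Consider a parcel with size in $G_k$ that is rejected in cycle $s$. We bound its expected coefficient on the left, given the history through $s$. Episodes that start later contribute at most $m\epsilon/p$. The current episode contributes only if $s$ is a step $h_0\le k$. An episode continues with conditional probability at most $1/\gamma$ in each cycle, so by (13) this contribution is at most
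$$\sum_{h=h_0}^k\gamma^{h-1}\gamma^{h_0-h}=(k-h_0+1)\gamma^{h_0-1}\le\gamma^{k-1}/\beta .$$
The coefficient is thus at most $1/\beta+m\epsilon/p$ times the parcel's penalty. It follows that $g^{\rm on}\ge\epsilon M(\beta mq^m-o(1))$.

*Part (iii).* Use the announced version. An online policy can apply Lemma 4(a) with the largest size in $G_\ell$, so $g^{\rm on}\le\epsilon M(Q+o(1))$.

Fix an order. With probability $1-o(1)$, the $m-1$ letters after a start letter are ordinary and distinct. Condition on them. They determine $i_1<\dots<i_m$ independently of the label, and $\tau=\ell$.

Let $h$ be a charged step of this full sequence, and let $h'$ be the next one, or $m+1$ if there is none. The sizes $i_h,\dots,i_{h'-1}$ lie in one block, so $\pi_{\operatorname{buf}(i_h)}\ge\gamma^{h'-2}$. Step $h$ occurs with probability $\gamma^{1-h}$. By (13), its expected payment in Lemma 4(b) is at least
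$$Mq^m\gamma^{h'-h-1}\ge Mq^m\beta\,(h'-h).$$
These differences sum to $m$, so $g^\sigma\ge\epsilon M(\beta mq^m-o(1))$, uniformly over orders.

In both (ii) and (iii), the ratio is therefore at least $\beta mq^m/Q-o(1)$. Letting $p\to0$ and then $m\to\infty$ gives $e\ln\gamma/(\gamma-1)$, which tends to $e$ as $\gamma\downarrow1$. ∎

## 6 Conclusion

With relocation, rejecting a larger parcel relieves more capacity constraints, and a processing order acts as a sequence of bids for that relief. AA places every possible bid and can lose a factor approaching the mean holding time, even against the optimal admissible policy. Grouping sizes with similar penalties and serving each group smallest first limits the loss to $e$, apart from cycles with very large overflow. On instances where those cycles are negligible, $e$ is exactly the worst-case loss of the best order and exactly the worst-case value of knowing future demand.

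The lower bounds use either periodic Poisson demand or i.i.d. batches with many correlated sizes. For stationary demand with independent Poisson coordinates, Theorem 2 gives upper bounds that we have not shown to be tight. The optimal constant for each fixed $p$ also remains open. Finally, both couplings use a holding-time distribution common to all sizes, and size-dependent pickup behavior would require a different argument.
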